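# Singular Value Analysis by the Levenberg-Marquardt Algorithm: Convergence of the Step Directions for Analytic Models with Zero Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

Guyon and Le Riche proved that, for a linear model, the normalized steps of the Levenberg-Marquardt algorithm tend to a right singular vector of the model. This paper extends their result to every real analytic model, under two assumptions: the iterates converge to a point where the data are fitted exactly, and the damping parameters stay above a constant times a small power of the residual. The damping is otherwise arbitrary. The Jacobian may have any rank, and the solution may be degenerate and nonisolated. The limit may then be a null vector of the Jacobian.

The first part of the paper treats bounded solutions of polynomial gradient systems with a weighted square integrable error. Their velocity agrees with that of a Hardy field curve, up to an error of almost the same size. The second part applies this to the algorithm. Examples show that neither the exact fit nor a lower bound on the damping can be dropped.

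## 1 Introduction

The direction from which a descent method reaches its limit carries information on the problem being solved. Guyon and Le Riche [14, Proposition 12] used this for parameter estimation. For a linear model, the normalized Levenberg-Marquardt steps tend to a right singular vector, in general one of the smallest nonzero singular value, and a Rayleigh quotient of the steps tends to the square of that value. They extended the conclusion to moderately nonlinear models on the basis of experiments.

Near a nondegenerate minimum, such questions can be settled by linearization. Bégout, Bolte, Mariotti and Silva [5] do so for constant step gradient descent, when the Hessian has distinct nonzero eigenvalues. At singular solutions, Newton-type methods have been analyzed under a second order regularity condition, from suitable starting points [15].

General degenerate points are much harder, even for the continuous steepest slope line. Kurdyka, Mostowski and Parusiński [16] proved Thom's conjecture that its secants converge, and Choi and Hung [7] treated the secants of perturbed flows. Convergence of the tangents, conjectured by Arnold, follows from the recent non-oscillation theorems of Ding [9] and of Do, Jentzen and Kuckuck [10].

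Those two theorems concern exact trajectories of autonomous gradient flows. Levenberg-Marquardt takes finite steps, in a metric that depends on a freely chosen damping sequence, and its iterates can oscillate (section 5.4). We prove that the step directions converge nevertheless, for every analytic model with zero residual at the limit, if the damping is bounded below by a small power of the residual. To our knowledge, no earlier result gives this at general degenerate solutions.

Section 2 states the result. Section 3 proves an approximation theorem for perturbed gradient flows. It does not use the theorems of [9, 10], but it borrows three devices from Ding [9]:

- the alternative between a comparable radius and a gap;
- a selection lemma;
- energy levels on spheres that are extended into balls.

These are combined with the theory of Hardy fields of Aschenbrenner, van den Dries and van der Hoeven [1, 2, 3]. Section 4 analyzes the algorithm, and section 5 gives examples. Quoted results are stated in the appendices.

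## 2 Step Directions in Least Squares Estimation

### 2.1 Terminology and Issues

Let $f:\mathbb R^n\to\mathbb R^m$ be the model, $z$ the data, $r=f-z$ the residual and $J=\frac12\|r\|^2$. At an iterate $x_k$ we write $r_k$, $J_k$, $A_k=\nabla f(x_k)$, $B_k=A_k^TA_k$ and $g_k=\nabla J(x_k)=A_k^Tr_k$. The accepted steps satisfy

$$(B_k+\lambda_kI)d_k=-g_k,\qquad x_{k+1}=x_k+d_k,\qquad \lambda_k>0. \tag{1}$$

We study nonterminating runs that converge to an exact fit:

$$x_k\to x^*,\qquad f(x^*)=z,\qquad d_k\ne0\ \text{ for all }k. \tag{2}$$

Put $A=\nabla f(x^*)$ and $B=A^TA$. A right singular vector for the value $s\ge0$ is a unit vector $v$ with $Bv=s^2v$. We also set

$$\tau_k=1/\lambda_k,\qquad \bar\tau_k=\min(\tau_k,1),\qquad t_k=1+\sum_{j<k}\tau_j,\qquad \varrho_k=\|x_k-x^*\|.$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive real constants. Statements about sequences and germs concern large $k$ or $t$.

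If $f$ is analytic near $x^*$, the Łojasiewicz inequality [17] gives $\theta<1$ such that

$$\|\nabla J\|\gtrsim J^\theta\quad\text{near }x^*. \tag{3}$$

Increasing $\theta$ if necessary, we take $\theta\in[3/4,1)$.

### 2.2 Main result

**Proposition 1 (Singular value analysis for analytic models)**
*Let $f$ be real analytic near $x^*$, and assume (1) and (2). Suppose that, for some $c>0$,*

$$\lambda_k\ge c\,\|r_k\|^\delta,\qquad \delta=(1-\theta)^2/8. \tag{4}$$

*Then $A$ has a right singular vector $v$, with singular value $s\geq 0$, such that*

$$\lim_{k\to\infty}\frac{d_k}{\|d_k\|}=v,\qquad \lim_{k\to\infty}\frac{\|A_kd_k\|^2}{\|d_k\|^2}=s^2. \tag{5}$$

*Either $s>0$ and $\sum\varrho_k/\lambda_k<\infty$, or $s=0$ and $\|r_k\|\gtrsim t_k^{-1/(1-\theta)}$.*

Every damping sequence that is bounded away from zero satisfies (4). No upper bound, monotonicity or update rule is required. The proof is completed in section 4.4.

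## 3 Perturbed Steepest Slope Lines

### 3.1 Approximation by a Hardy field curve

Hardy fields are recalled in Appendix A. Notation introduced in section 3 is local to it.

**Proposition 2 (Approximation of the velocity)**
*Let $P$ be a polynomial on $\mathbb R^n$. Let $x:[1,\infty)\to\mathbb R^n$ be bounded and locally Lipschitz, with*

$$x'=-\nabla P(x)+e,\qquad \int^\infty t^{2p}\|e\|^2dt<\infty .$$

*For every $p'<p$ there are a maximal Hardy field $K$ and $\gamma\in K^n$ such that*

$$\int^\infty t^{2p'}\|x'-\gamma'\|^2dt<\infty .$$

The proof occupies the rest of section 3. By adding a constant coordinate we may assume $n\ge2$. Fix $q$ with $p'<q+\frac12<p$, and put

$$a_0=t^{-q},\qquad \eta=t^{2q-2p},\qquad \bar e=\|e\|/a_0,\qquad \iota=\eta+\bar e^2/\eta .$$

The function $\iota$ is integrable, and $\bar e\le\iota$.

Until section 3.6, $K$ is any maximal Hardy field and $\gamma\in K^n$ is arbitrary. Put $y=x-\gamma$ and $\rho=\|y\|$. Then

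$$y'=-\nabla_yE(t,y)+e,\qquad E(t,y)=P(\gamma+y)+\gamma'^Ty .$$

### 3.2 Two normalizations

**Ball setting.** Let $a\in K$ with $a\ge a_0$. Here $X$ is the closed unit ball, a *zone* is a half-line $t\ge T$, and $L=K$. At times when $\rho\le a$ we put $u=y/a$ and

$$G=G^a(t,u)=a^{-2}E(t,au)+\frac{a'}{2a}\big(\|u\|^2-1\big).$$

**Sphere setting.** Suppose the positive elements of $K$ are partitioned into nonempty sets $\mathcal L\ni a_0$ and $\mathcal U$, with $l=o(h)$ for all $l\in\mathcal L$ and $h\in\mathcal U$. A *zone* is a set

$$\{(t,R):\ t\ge T,\ l(t)\le R\le h(t)\},\qquad a_0\le l\in\mathcal L,\quad h\in\mathcal U .$$

Let $L$ consist of the $K$-functions of $(t,R)$ (Appendix B), identified when they agree on a zone. By cell decomposition, each is $C^1$ and of constant sign on some zone. Thus $L$ is the real closure of the ordered field $K(R)$, and it is closed under $\partial_t$ and $\partial_R$.

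Here $X$ is the unit sphere. At times when $(t,\rho)$ lies in a zone we put $R=\rho$, $u=y/\rho$ and

$$G(t,R,u)=R^{-2}E(t,Ru).$$

In both settings $\nabla G$ is the gradient in $u$, taken tangentially on the sphere. Direct differentiation gives

$$\|u'+\nabla G\|\le\bar e. \tag{6}$$

Inequalities in $L$ are understood to hold on some zone. Inequalities along the curve hold at almost all times when it lies in some zone. The symbol $o(1)$ denotes an element of $L$ smaller in modulus than every positive real number.

**Proposition 3 (Dependence on the radius)**
*In the sphere setting, let $0\ne V\in L$. Then $|V|\asymp mR^\alpha$ for some $m\in K$ and $\alpha\in\mathbb Q$, and $|R\partial_RV|\lesssim|V|$. If $V$ is bounded, then $R\partial_RV=o(1)$. Finally, some $V_0\in K$ satisfies $|V-V_0|\asymp|R\partial_RV|$.*

*proof:* No element of $K$ is comparable with $R$, so a nonzero polynomial in $R$ has one dominant term. In a polynomial equation for $V$, two terms must be comparable. This gives the first assertion.

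Applied to $R\partial_RV$, that assertion gives $|V(t,SR)-V(t,R)|\asymp|R\partial_RV|$ for each real $S>1$. Hence $|R\partial_RV|\lesssim|V|$. Taking $S$ large gives the reverse bound when $\alpha\ne0$. A bounded $V$ is a real constant plus $o(1)$, so $R\partial_RV=o(1)$.

If $V\notin K$, then $R$ is algebraic over $K(V)$. Suppose every $V-V_0$ were comparable with an element of $K$. By factorization, so would be every polynomial in $V$, and therefore $R$. Thus some $V-V_0$ has exponent $\alpha\neq0$. □

### 3.3 Energy inequalities

This subsection applies to both settings. A *list* $b$ is a finite family of bounded elements of $L$. We write $|b'|=\sum_i|b_i'|$, with derivatives taken along the curve. For a function $H(t,R,u)$, the derivative with $u$ frozen is $\dot H=\partial_tH+\rho'\partial_RH$.

The following is a form of [9, Lemma 4.2].

**Proposition 4 (Selection)**
*Let $Y(t,R)$ be a $K$-family of compact subsets of $X$ or of $X\times X$. Let $H$ be $C^1$ near this family and bounded on it, and let $H$ and its derivatives be $K$-functions. There is a list $b$ such that*

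$$|\dot H|\le(1+\|\nabla H\|)\,|b'|\qquad\text{at all points of }Y .$$

*proof:* The vectors $\omega_u=(\partial_tH,\partial_RH)/(1+\|\nabla H\|)$, $u\in Y$, form a compact set in the plane. Select $u_1(t,R)$ maximizing $\|\omega_u\|$. Then select $u_2(t,R)$ maximizing the distance from $\omega_u$ to the span of $\omega_{u_1}$. Every $\omega_u$ is a combination of these two vectors, with coefficients of modulus at most 2.

The selections have coordinates in $L$, and $\dot H(u_i)=(H\circ u_i)'-\nabla H^Tu_i'$. Let $b$ consist of the functions $2H\circ u_i$ and the coordinates of $2u_i$. □

Let $c,W\in L$ with $W\ge\eta$, and put $U=(G-c)/W$. Proposition 4, (6) and Young's inequality give a list $b$ such that

$$U'\le-\frac{\|\nabla G\|^2}{2W}+\iota+|b'|+\frac{|b'|^2}{W}\qquad\text{whenever }|U|\le1. \tag{7}$$

For $\sigma$ in the interval $G(X)$, let $M(\sigma)$ be the minimum of $\|\nabla G\|$ on $\{u\in X:G=\sigma\}$. The next proof is the talweg argument of D'Acunto and Kurdyka [8].

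**Proposition 5 (Finitely many levels)**
*We have $\int_{G(X)}d\sigma/M(\sigma)\lesssim1$. There are $c_1<\dots<c_N$ in $L$, with $c_1=\min G$ and $c_N=\max G$, such that $\min_j|G-c_j|\lesssim\|\nabla G\|$ on $X$.*

*proof:* Select a minimizer $u(\sigma)$. Differentiating $G(u(\sigma))=\sigma$ gives $1/M\le\|du/d\sigma\|$. The coordinates of $u(\sigma)$ are bounded and have a bounded number of monotone pieces. This bounds the integral.

Choose the $c_j$ so that $M$ is monotone between consecutive ones. Then $M\le M(\sigma)$ between $\sigma$ and one adjacent $c_j$, so $|\sigma-c_j|/M(\sigma)\lesssim1$. □

**Proposition 6 (Length inequality)**
*There is a list $b$ with the following property. Let $\kappa\in L$ satisfy $\kappa\ge\eta$, and suppose that along the curve*

$$|b'|\le\kappa+o(1)(\|\nabla G\|+\bar e). \tag{8}$$

*Then there are a list $\tilde b$ and a bounded, locally Lipschitz function $\Phi(t,R,u)$ such that*

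$$\|\nabla G\|\le-\Phi'+C\big(\kappa+|\tilde b'|+\iota\big).$$

*proof:* Apply Proposition 4 to $(G(u)-G(\tilde u))/\eta$ on its zero set in $X\times X$. This gives a list $b$, independent of $\kappa$, such that

$$|\dot G(u)-\dot G(\tilde u)|\le\big(\eta+\|\nabla G(u)\|+\|\nabla G(\tilde u)\|\big)|b'|\qquad\text{if }G(u)=G(\tilde u). \tag{9}$$

We may assume that $G$ is not constant on $X$. The preparation theorem (Appendix B) cuts $G(X)$ into finitely many intervals. On each of them,

$$M+\kappa\asymp\tilde M:=m|\sigma-\sigma_0|^\alpha,\qquad m,\sigma_0\in L,\quad\alpha\in\mathbb Q .$$

If $\alpha=1$, Proposition 5 shows that $|\sigma-\sigma_0|$ varies by a bounded factor, so we may use $\alpha=0$ instead. Hence $\psi(\sigma)=\int_{c_1}^\sigma d\sigma/\tilde M$ is a bounded $K$-function.

For fixed $(t,R)$, $M+\kappa$ is bounded above and away from zero. Thus $\sigma_0$ lies outside the closed interval when $\alpha\ne0$. So $\psi$ is locally Lipschitz in all variables, and is given by a $C^1$ expression on each closed piece.

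Put $H=\psi(G)$, and let $\tilde b$ collect the lists that Proposition 4 gives for the pieces of $H$. Suppose first that $G(u)$ is interior to a piece. Let $\tilde u$ minimize $\|\nabla G\|$ on the level of $u$. Then $\|\nabla H(\tilde u)\|=M/\tilde M\lesssim1$, so $|\dot H(\tilde u)|\lesssim|\tilde b'|$. Also,

$$\dot H(u)-\dot H(\tilde u)=\big(\dot G(u)-\dot G(\tilde u)\big)/\tilde M .$$

By (6) and (9),

$$H'\le\frac{-\|\nabla G\|^2+\|\nabla G\|\bar e+(\kappa+2\|\nabla G\|)|b'|}{\tilde M}+C|\tilde b'|,\qquad \kappa\lesssim\tilde M\lesssim\kappa+\|\nabla G\|.$$

Level sets of $G$ are nowhere dense in $X$. The estimates therefore extend by continuity to every $u$, with the $C^1$ expression of an adjacent piece. This is enough, because Lipschitz functions of time have equal derivatives almost everywhere on the set where they agree.

Now (8) and Young's inequality yield

$$H'\le-\frac{\|\nabla G\|^2}{2\tilde M}+C\big(\kappa+|\tilde b'|+\iota\big).$$

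Since $\|\nabla G\|\lesssim\kappa+\|\nabla G\|^2/\tilde M$, a constant multiple of $H$ serves as $\Phi$. □

### 3.4 Bounded displacement

**Proposition 7**
*If $a\in K$, $a\ge a_0$ and $y=O(a)$, then $u=y/a$ converges and $\int^\infty t\|u'\|^2dt<\infty$.*

*proof:* Multiply $a$ by a constant so that $\rho\le a$, and use the ball setting. Every $|b'|$ is now an integrable element of $K$. Proposition 6 with $\kappa=\eta+|b'|$ shows that $\|\nabla G\|$ is integrable. So $u$ converges, and $\liminf t\|\nabla G\|=0$.

By Proposition 5, one of the functions $U=t(G-c_j)$ has $\liminf|U|=0$. Apply (7) with $W=1/t$. Its positive terms are integrable, since integrable elements of $K$ are $o(1/t)$. The truncation of $U$ to $[-1,1]$ therefore converges, so $U\to0$. Integrating (7) gives $\int^\infty t\|\nabla G\|^2dt<\infty$. Finally, $t\bar e^2\le\iota$. □

### 3.5 Existence of a leading term

**Proposition 8 (Leading term)**
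*If $y$ is not $O(a_0)$, there is a positive $a\in K$ such that $y/a$ has a finite nonzero limit.*

*proof:* Suppose not. Let $\mathcal U$ consist of the positive $h\in K$ with $\rho=O(h)$, and let $\mathcal L$ consist of the other positive elements. By Proposition 7,

$$\rho/h\to0\quad(h\in\mathcal U),\qquad \limsup\rho/l=\infty\quad(l\in\mathcal L). \tag{10}$$

We use the sphere setting. A *visit* is a time interval during which $(t,\rho)$ lies in the zone. At late times, a zone can be entered or left only through its lower boundary. Call $\nu\in L$ *negligible* if $|\nu|\le\varphi$ in $L$ for every positive nonintegrable $\varphi\in K$.

*Step 1: the radial velocity.* We have $\rho'/\rho=-2G-R\partial_RG+O(\bar e)$. For $c\in L$, put

$$V_c=-2c-R\partial_Rc,\qquad D_c=\partial_t+V_cR\partial_R .$$

Select $\bar u(t,R)\in X$ maximizing $|R\partial_R(G-c)|/(|G-c|+\|\nabla G\|+\eta)$. At $\bar u$,

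$$R\partial_R(G-c)=R\partial_R[(G-c)\circ\bar u]-\nabla G^TR\partial_R\bar u ,$$

so the maximum is bounded by Proposition 3. Consequently, for every bounded $b\in L$,

$$|\rho'/\rho-V_c|\lesssim\Xi_c:=|G-c|+\|\nabla G\|+\eta+\bar e,\qquad |b'-D_cb|\le o(1)\,\Xi_c. \tag{11}$$

*Step 2: the energy settles.* Let $W_j=c_{j+1}-c_j$. Call $j$ a *barrier* if $W_j$ is not negligible and $W_j>|D_{c_j}b|$ for every bounded $b\in L$. Since $b$ can be multiplied by any constant, a barrier satisfies $D_{c_j}b=o(1)W_j$.

For a barrier put $U_j=(G-c_j)/W_j$. When $\frac13\le U_j\le\frac23$, Proposition 5 gives $W_j\lesssim\|\nabla G\|$. By (11), the list in (7) then satisfies $|b'|\le o(1)(\|\nabla G\|+\bar e)$. Hence $U_j'\le C\iota$.

Fix a zone, with lower boundary $l$, on which this holds for all barriers and on which their $W_j$ exceed a positive nonintegrable $\varphi\in K$. When $\rho\le l$, define

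$$U_j=\frac{G^l(t,y/l)-c_j(t,l)}{W_j(t,l)} .$$

The two definitions agree when $\rho=l$. In the ball setting, $|b'|\le\varphi\le W_j(t,l)$, so (7) again bounds $U_j'$ above by an integrable function.

The truncation of $U_j$ to $[\frac13,\frac23]$ therefore converges. Thus either $U_j\ge\frac25$ at all late times, or $U_j\le\frac35$ at all late times.

Let $j_-$ be the largest barrier of the first kind, or 0 if there is none. Let $j_+$ be the next barrier, or $N$ if there is none. Put

$$c=c_{j_+},\qquad V=V_c,\qquad W=\sum_{j_-<j<j_+}W_j .$$

On late visits, the distance from $G$ to $\{c_j:j_-<j\le j_+\}$ is at most $\frac32\min_j|G-c_j|$. Hence

$$|G-c|\lesssim\|\nabla G\|+W. \tag{12}$$

No term of $W$ comes from a barrier. So each term is negligible, or is at most $|D_{c_j}b|\le|D_cb|+o(1)W$ for some bounded $b$, by Proposition 3. Changing the signs of these $b$ and summing gives

$$W\le\nu_0+D_cb_0, \tag{13}$$

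with $\nu_0$ negligible and $b_0$ bounded.

*Step 3: a scalar equation.* Let $b$ be the list of Proposition 6. By (11) and (12), hypothesis (8) holds with $\kappa=\eta+W+\sum_i|D_cb_i|$. Combine the conclusion of that proposition with (11)–(13). Every expression $D_cb_i$ has constant sign on a zone, so their absolute values can be collected in a single term:

$$\Xi_c\le-C\Phi'+D_cb_*+\nu_1+C\iota+o(1)\,\Xi_c .$$

Here $b_*\in L$ is bounded and $\nu_1$ is negligible. By (11) we may replace $D_cb_*$ with $b_*'$. We then absorb the last term and integrate. There are a real $C_0>0$ and a negligible $\nu\ge0$ such that, on every interval $[t_1,t_2]$ within a visit,

$$\Big|\log\frac{\rho(t_2)}{\rho(t_1)}-\int_{t_1}^{t_2}V(t,\rho)\,dt\Big|\le C_0+\int_{t_1}^{t_2}\nu(t,\rho)\,dt. \tag{14}$$

*Step 4: the case where $R\partial_RV$ is negligible.* By Proposition 3, we may enlarge $\nu$ and replace $V$ with an element of $K$. Write it as $a'/a$ with $0<a\in K$.

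Suppose $a\in\mathcal L$. We claim that $\nu\le(\log(l/a))'$ for some $l\in\mathcal L$. Any $l\in\mathcal L$ with $l/a\to\infty$ will do. If there is none, every power of $R/a$ lies between $1/Z$ and $Z$ for each $Z\in K$ tending to infinity. If $\nu\neq0$, write $\nu\asymp m(R/a)^\alpha$. Then $m$ is integrable, since otherwise $\nu$ would exceed the nonintegrable germ $m/\int^tm$. Thus $\nu\le\eta_1:=m(\int_t^\infty m)^{-1/2}$, which is integrable, and we take $l=a\exp\int^t\eta_1$.

By (14), $\rho/l$ grows by at most the factor $e^{C_0}$ during a visit. Let $l_1$ be $l$ plus the lower boundary of the zone. Since $l_1/l$ is monotone and at least 1, $\rho/l_1$ also grows by a bounded factor. Hence $\rho=O(l_1)$, contrary to (10).

Suppose $a\in\mathcal U$. The same reasoning gives $h\in\mathcal U$ with $\nu\le(\log(a/h))'$. So $\rho/h$ decreases by at most the factor $e^{C_0}$ during a visit. The same holds for $\rho/l$, where $l$ is the lower boundary, because $h/l$ increases. Since $\rho/l$ is unbounded, some visit never ends. Then $\rho/h$ does not tend to zero, contrary to (10).

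*Step 5: the remaining case.* Now $R\partial_RV$ has constant sign on a zone, and $|R\partial_RV|\ge\varphi\ge\nu$ there for some positive $\varphi\in K$.

Let $l\in\mathcal L$ lie above the lower boundary. The germ $V(t,le^{C_0+2})-l'/l$ has constant sign. Consider the two ranges

$$0\le\log(R/l)\le C_0+1,\qquad C_0+3\le\log(R/l)\le2C_0+4 .$$

On one of them, $V-l'/l$ has constant sign and modulus at least $\varphi$. By (14), that range can be crossed in only one direction. With (10), this forces $\rho\ge l$ eventually. Hence $\rho/l\to\infty$ for every $l\in\mathcal L$.

Consider the equation $a'=aV(t,a)$. If $V$ decreases in $R$, solve it forward from $a(T)=\rho(T)$, with $T$ large. Wherever $|\log(\rho/a)|\ge1$, the difference $V(t,\rho)-V(t,a)$ has the opposite sign to $\log(\rho/a)$ and modulus at least $\varphi$. Thus (14) gives $|\log(\rho/a)|\le C_0+1$. In particular, $a$ stays in the zone for all time.

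If $V$ increases in $R$, solve backward from $a(T_j)=\rho(T_j)$, with $T_j\to\infty$. The same bound holds on $[T,T_j]$, and a subsequence converges to a solution on $[T,\infty)$.

In both cases we have a solution $a\asymp\rho$. It eventually lies in every zone, so $a\notin K$. The germs $Z(t,a(t))$, $Z\in L$, form a field closed under differentiation. This Hardy field strictly contains $K$, contradicting maximality. □

### 3.6 Choice of the Hardy field

Subtracting leading terms one after another need not reach the scale $a_0$. We therefore adapt the field to the curve. The gluing below follows the method used to construct pseudolimits in [3].

**Proposition 9**
*There are a maximal Hardy field $K$ and $\gamma\in K^n$ with $x-\gamma=O(a_0)$.*

*proof:* Suppose not. Say that $K$ *meets* coordinate $i$ if $x_i-\gamma_i$ has arbitrarily large zeros for some $\gamma_i\in K$. Choose a maximal Hardy field $K$ that meets as many coordinates as possible, and fix these $\gamma_i$. Let $\mathcal G$ be the set of vectors of $K^n$ with these fixed coordinates.

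For $\gamma\in\mathcal G$, Proposition 8 gives $a(\gamma)>0$ with $(x-\gamma)/a(\gamma)\to u(\gamma)$. Normalize so that $0<\|u(\gamma)\|<1$. The met coordinates of $u(\gamma)$ vanish. Hence $\gamma^+=\gamma+a(\gamma)u(\gamma)$ lies in $\mathcal G$, and $a(\gamma^+)=o(a(\gamma))$.

By the Löwenheim-Skolem theorem, $K$ has a countable elementary substructure $K_0$ that contains the fixed $\gamma_i$ and is closed under $\gamma\mapsto(\gamma^+,a(\gamma))$. Choose $\gamma^j\in\mathcal G\cap K_0^n$ such that $a_j=a(\gamma^j)$ satisfies $a_{j+1}=o(a_j)$, and such that each $a(\gamma)$ with $\gamma\in\mathcal G\cap K_0^n$ exceeds some $a_j$.

For some unmet coordinate $i$, the nested balls

$$\mathcal B_j=\{\zeta\in K_0:\ \zeta-\gamma_i^j=O(a_j)\}$$

have empty intersection. Otherwise some $\gamma\in\mathcal G\cap K_0^n$ would satisfy $x-\gamma=O(a_j)$ for all $j$, contrary to the choice of the $a_j$.

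Put $\zeta_j=\gamma_i^j+(-1)^ja_j\in\mathcal B_j$. Then $(-1)^j(\zeta_j-x_i)>0$ eventually.

Enumerate the nonzero differential polynomials over $K_0$ as $Q_1,Q_2,\dots$. Let $c_k,m_k,\varphi_k$ be the data that (A2) gives for $Q_k$, and put $\partial_k=\varphi_k^{-1}d/dt$. Choose $\omega_j\in K$ with $\omega_j'=\min_{k\le j}\varphi_k$, so that $\omega_j\to\infty$.

The operator $\partial_k$ sends bounded elements of $K$ to elements tending to zero. For fixed $k$ and all large $j$, the germs $Y_{kj}=(\zeta_j-c_k)/m_k$ are bounded and have a common limit $Y_k$. We can therefore choose $T_j\uparrow\infty$ with the following properties.

- We have $(-1)^j(\zeta_j-x_i)(T_j)>0$ and $\omega_j(T_{j+1})>\omega_j(T_j)+1$.
- On $[T_j,\infty)$, the functions $\zeta_j,\zeta_{j+1},\omega_j$ are $C^j$.
- For each $k\le j$ for which $j$ is large in the above sense, $Y_{kj}-Y_k$ and $Y_{k,j+1}-Y_k$ have modulus at most 1 on $[T_j,\infty)$. So do the first $j$ derivatives under $\partial_k$ of these two functions and of $\omega_j$.

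Let $\chi$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define

$$\zeta=\zeta_j+\chi\big(\omega_j-\omega_j(T_j)\big)(\zeta_{j+1}-\zeta_j)\qquad\text{on }[T_j,T_{j+1}].$$

For each $k$, the germ $(\zeta-c_k)/m_k$ and each of its $\partial_k$-derivatives are bounded. By (A2), $Q_k(\zeta)/Q_k(c_k)\to1$. Thus every nonzero differential polynomial in $\zeta$ is eventually nonzero, and $K_0$ and $\zeta$ generate a Hardy field.

The difference $\zeta-x_i$ changes sign infinitely often. A maximal extension of this field therefore meets more coordinates than $K$, a contradiction. □

*proof of Proposition 2:* Take $K$ and $\gamma$ from Proposition 9, and put $u=(x-\gamma)/a_0$. Then

$$t^{2p'}\|x'-\gamma'\|^2\lesssim t^{2p'-2q}\big(\|u'\|^2+t^{-2}\big).$$

Since $2p'-2q<1$, this is integrable by Proposition 7. □

## 4 Levenberg-Marquardt Steps

### 4.1 One iteration

Put $w_k=d_k/\tau_k$ and $\hat r_k=r_k+A_kd_k$. Equation (1) gives

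$$w_k=-A_k^T\hat r_k=-(I+\tau_kB_k)^{-1}g_k,\qquad \hat r_k=(I+\tau_kA_kA_k^T)^{-1}r_k. \tag{15}$$

In particular $\|w_k\|\le\|g_k\|\lesssim\|r_k\|$. For $f$ of class $C^2$, Taylor's formula gives

$$r_{k+1}=\hat r_k+O(\|d_k\|^2),\qquad g_{k+1}=-w_k+O\big(\tau_k(\|r_k\|+\|d_k\|)\big)\|w_k\|. \tag{16}$$

In every case below, $\tau_k(\|r_k\|+\|d_k\|)\to0$. To prove (5), it is then enough to show that $-g_k/\|g_k\|$ tends to a right singular vector.

### 4.2 Fast convergence

Let $T_k=(I+\tau_kB)^{-1}$, and let $s_n\ge0$ be the square root of the smallest eigenvalue of $B$. The next statement is a simple theorem of Levinson type (compare [6]).

**Proposition 10**
*Let $\xi_{k+1}=(I+E_k)T_k\xi_k$ be nonzero vectors, with $\sum\|E_k\|<\infty$ and $\sum\tau_k=\infty$. Then $\xi_k/\|\xi_k\|$ tends to a right singular vector of $A$. If $s$ is its singular value, $\|\xi_k\|\asymp\prod_{j<k}(1+\tau_js^2)^{-1}$. If $B\xi_0=s_n^2\xi_0$ and $\sum\|E_k\|$ is small enough, then $s=s_n$.*

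*proof:* Fix an eigenvalue of $B$. Let $\pi(\xi)$ be the fraction of $\|\xi\|^2$ carried by the eigenvalues not exceeding it. The map $T_k$ multiplies $\pi/(1-\pi)$ by at least $1+c\bar\tau_k$. So $\pi_k=\pi(\xi_k)$ satisfies

$$\pi_{k+1}\ge\pi_k+c'\bar\tau_k\pi_k(1-\pi_k)-C\|E_k\| .$$

Thus $\pi_k$ converges to 0 or 1. The limit is 1 if $\pi_0=1$ and $\sum\|E_k\|$ is small.

It follows that $\|\Pi\xi_k\|/\|\xi_k\|\to1$, where $\Pi$ projects onto the eigenspace of a single eigenvalue $s^2$. Then

$$\Pi\xi_{k+1}=(1+\tau_ks^2)^{-1}\Pi\xi_k+O(\|E_k\|)\|\Pi\xi_{k+1}\| .$$

This gives the norm estimate, and shows that the direction of $\Pi\xi_k$ has summable increments. □

For a linear model $g_{k+1}=T_kg_k$, and we recover the result of [14].

**Proposition 11 (Fast convergence)**
*Let $f$ be $C^2$, and assume (1), (2) and $\sum\tau_k\varrho_k<\infty$. Then (5) holds with $s>0$.*

*proof:* The step minimizes $\|r_k+A_kd\|^2+\lambda_k\|d\|^2$. Comparison with $d=x^*-x_k$ gives $\|d_k\|^2\le\varrho_k^2+C\tau_k\varrho_k^4\lesssim\varrho_k^2$. Also,

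$$(I+\tau_kB_k)^{-1}=\big[I+\tau_k(I+\tau_kB_k)^{-1}(B-B_k)\big]T_k .$$

By (15) and (16), $g_{k+1}=(I+E_k)T_kg_k$ with $\|E_k\|\lesssim\tau_k\varrho_k$. Since $0\ne g_k\to0$, we must have $\sum\tau_k=\infty$. Proposition 10 applies, and its norm estimate excludes $s=0$. □

**Proposition 12 (Injective Jacobian)**
*Let $f$ be $C^2$, let $f(x^*)=z$, and let $A$ be injective.*

1. *Under (1) and (2), the limits (5) hold whenever $\lambda_k\gtrsim\|r_k\|^{\delta}$ for some $\delta\in[0,1)$.*
2. *Fix a damping sequence bounded away from zero, with $\sum\tau_k=\infty$. For almost every $x_0$ near $x^*$, (5) holds with $s=s_n$.*

*proof:* Near $x^*$,

$$x_{k+1}-x^*=(I+\tau_kB_k)^{-1}(x_k-x^*)+O(\bar\tau_k\varrho_k^2),$$

so $\varrho_{k+1}\le(1-c\bar\tau_k)\varrho_k$. In case 1,

$$\tau_k\varrho_k\lesssim\bar\tau_k\varrho_k^{1-\delta}\lesssim\varrho_k^{1-\delta}-\varrho_{k+1}^{1-\delta},$$

and Proposition 11 applies.

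In case 2, runs that start near $x^*$ converge to it, with $\sum\tau_k\varrho_k\lesssim\varrho_0$. The derivative of the $k$-th iteration map is $T_k+O(\tau_k\|x-x^*\|)$, and $T_k^{-1}$ is bounded. The difference of two nearby runs therefore satisfies Proposition 10 with $\sum\|E_k\|$ small.

If two runs start on a line parallel to a singular vector of $s_n$, their difference has order $\prod_{j<k}(1+\tau_js_n^2)^{-1}$. A run that terminates or has $s>s_n$ approaches $x^*$ strictly faster, because $\varrho_k\asymp\|g_k\|$. So each such line contains at most one exceptional starting point near $x^*$. Fubini's theorem concludes the proof. □

### 4.3 The two regimes

From now on, the hypotheses of Proposition 1 hold. Put

$$\mu=\frac{1-\theta}{2\theta-1}\in\big(0,\tfrac12\big],\qquad \varepsilon=\frac{1-\theta}{8}\le\frac\mu8 .$$

**Proposition 13**
*We have*

$$\tfrac12\tau_k\|w_k\|^2\le J_k-J_{k+1}\le2\tau_k\|g_k\|^2,\qquad \varrho_k\lesssim J_k^{1-\theta},\qquad J_k\lesssim t_k^{-1-2\mu}. \tag{17}$$

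*Moreover, either $\sum\tau_k\varrho_k<\infty$, or*

$$\|r_k\|\gtrsim t_k^{-1/(1-\theta)}\quad\text{and}\quad\tau_k\lesssim t_k^\varepsilon. \tag{18}$$

*proof:* By (4), $(1+\tau_k)^2\|r_k\|\to0$. Equations (15) and (16) give

$$J_k-J_{k+1}=(1+o(1))\tau_k\|w_k\|^2+\tfrac12\|A_kd_k\|^2 .$$

Also $\tau_k\|w_k\|^2+\|A_kd_k\|^2=-g_k^Td_k\le\tau_k\|g_k\|^2$. This proves the first part of (17).

The rest of (17) is the usual Łojasiewicz argument (compare [4]). By (3) and (16), $\|w_k\|\gtrsim J_{k+1}^\theta$. If $J_{k+1}\ge J_k/2$, it follows that

$$J_k^{1-\theta}-J_{k+1}^{1-\theta}\gtrsim\|d_k\|,\qquad J_{k+1}^{1-2\theta}-J_k^{1-2\theta}\gtrsim\tau_k .$$

If $J_{k+1}<J_k/2$, the same bounds follow from $\|d_k\|\lesssim J_k^{(1-\delta)/2}$ and $\tau_k\lesssim J_k^{-\delta/2}$. Summation gives (17).

These bounds imply $\tau_k(\varrho_k+\|d_k\|)\lesssim\bar\tau_k\|r_k\|^{1-\theta}$. Hence

$$r_{k+1}=(I+\tau_kAA^T)^{-1}r_k+O\big(\bar\tau_k\|r_k\|^{2-\theta}\big).$$

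Let $p_k$ and $q_k$ be the norms of the components of $r_k$ in $\operatorname{Im}A$ and $\operatorname{Ker}A^T$. Then

$$p_{k+1}\le(1-c\bar\tau_k)p_k+C\bar\tau_k\|r_k\|^{2-\theta},\qquad |q_{k+1}-q_k|\le C\bar\tau_k\|r_k\|^{2-\theta}.$$

If $p_k>q_k$ for all large $k$, then $p_{k+1}\le(1-c\bar\tau_k/2)p_k$. So $\tau_k\varrho_k\lesssim p_k^{1-\theta}-p_{k+1}^{1-\theta}$, which is summable.

Otherwise $q_k\ge p_k$ at some large index, and this inequality persists. Then $q_{k+1}^{\theta-1}-q_k^{\theta-1}\le C\bar\tau_k$. Summation and (4) give (18). □

### 4.4 Slow convergence

Assume (18). Then $t_k\to\infty$ and $t_{k+1}/t_k\to1$. Let

$$\beta_0=\sup\{\beta:\ \|g_k\|=O(t_k^{-\beta})\}.$$

By (3), (17) and (18), $\frac12+\mu\le\beta_0<\infty$.

For $\frac12<\beta<\beta_0$, summing the upper bound in (17) gives $J_k\lesssim t_k^{1-2\beta}$. Taking the geometric mean with the last bound in (17), we obtain

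$$J_k\lesssim t_k^{-\beta-\mu}. \tag{19}$$

Let $x(t)$ be the piecewise linear curve with $x(t_k)=x_k$, and put $e=x'+\nabla J(x)$.

**Proposition 14 (Deviation from the steepest slope)**
*For every $p<\beta_0+\mu/4$, we have $\int^\infty t^{2p}\|e\|^2dt<\infty$.*

*proof:* Fix $\beta$ as above. Let $H_k=\nabla^2J(x_k)=B_k+S_k$, where $\|S_k\|\lesssim\|r_k\|$, and put $Q_k=g_k^TH_kg_k$.

We drop the index $k$ within one step. We have $g_{k+1}=g+Hd+O(\|d\|^2)$, $\|g_{k+1}\|\lesssim\|w\|$ and $2g+Hd=-2w-Hd+2Sd$. Therefore

$$Q_{k+1}-Q_k=(Hd)^TH(-2w-Hd+2Sd)+O\big(\|d\|\|w\|^2+\|d\|^2\|w\|\big).$$

The three terms of the product are as follows.

- The first equals $-2\tau\|Hw\|^2$.
- The second is at most $C\tau^2\|r\|\|Hw\|^2=o(\tau\|Hw\|^2)$, because $B_k$ is positive semidefinite.
- The third is at most $\frac12\tau\|Hw\|^2+C\tau^3\|r\|^2\|w\|^2$.

By (18) and (19),

$$Q_{k+1}-Q_k\le-\tau_k\|H_kw_k\|^2+Ct_k^{2\varepsilon-\beta}\tau_k\|w_k\|^2 .$$

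Since $Q_k\to0$, summation with (17) and (19) gives

$$\sum_{j\ge k}\tau_j\|H_jw_j\|^2\le Q_k+Ct_k^{2\varepsilon-2\beta-\mu}. \tag{20}$$

We next find indices at which $Q_k$ is small. By (15), $\|g_k\|^2\ge\|w_k\|^2+2\tau_k\|A_kw_k\|^2$. Since $\|r_k\|+\|d_k\|\lesssim t_k^{\varepsilon-1/2-\mu}$, (16) yields

$$2\tau_k\|A_kw_k\|^2\le\|g_k\|^2-\|g_{k+1}\|^2+C\tau_kt_k^{-2\beta-1/2}.$$

Sum over $T/4\le t_k\le T/2$. One of these indices has $\|A_kw_k\|^2\lesssim T^{-2\beta-1/2}$. For it, (16) gives

$$Q_{k+1}\le\|A_{k+1}g_{k+1}\|^2+C\|r_{k+1}\|\|g_{k+1}\|^2\lesssim T^{-2\beta-1/2}.$$

As $\mu\le\frac12$, the sum in (20) from the index $k+1$ on is $O(T^{2\varepsilon-2\beta-\mu})$.

Finally, $w_j+g_j=-B_jd_j$. So on $[t_j,t_{j+1}]$,

$$\|e\|\lesssim\|H_jd_j\|+\|d_j\|(\|r_j\|+\|d_j\|)\lesssim t_j^\varepsilon\|H_jw_j\|+t_j^{2\varepsilon}\|r_j\|\|w_j\| .$$

With (17) and (19), this gives

$$\int_T^{2T}\|e\|^2dt\lesssim T^{4\varepsilon-2\beta-\mu}\le T^{-2\beta-\mu/2}.$$

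Sum over dyadic $T$, with $\beta$ close to $\beta_0$. □

*proof of Proposition 1:* By Propositions 11 and 13, it remains to prove (5) with $s=0$ under (18).

By (17), $x(t)-x^*=O(t^{-\mu})$. We may therefore replace $J$ with a Taylor polynomial of high degree without affecting Proposition 14. Proposition 2 gives $p>\beta_0$, a maximal Hardy field $K$ and $\gamma\in K^n$ with

$$\int^\infty t^{2p}\big(\|x'-\gamma'\|^2+\|D\|^2\big)dt<\infty,\qquad D:=\nabla J(x(t))+\gamma'=e-(x'-\gamma').$$

Choose $\beta<\beta_0$ so close to $\beta_0$ that $p_1=(2p+\beta)/3>\beta_0$. We have $x'=O(t^{-\beta})$. The germ $t^\beta\|\gamma'\|$ has a limit in $[0,\infty]$, and the integral bound makes it finite. The derivative of a bounded element of $K$ tends to zero. Hence $\gamma''$ and $D'$ are $O(t^{-\beta})$.

If $\|D(t)\|\ge t^{-p_1}$, then $\|D\|\ge\frac12t^{-p_1}$ on an interval of length $ct^{\beta-p_1}$ starting at $t$. This interval contributes at least a fixed positive amount to the integral, which is impossible for large $t$. Therefore

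$$g_k=-\gamma'(t_k)+O(t_k^{-p_1}).$$

Let $\beta_0<p_2<p_1$. By the definition of $\beta_0$, $\gamma'$ is not $O(t^{-p_2})$. Since $t^{p_2}\|\gamma'\|\in K$, this germ tends to infinity, and $\gamma'$ dominates the remainder above.

The coordinates of $\gamma'/\|\gamma'\|$ are bounded elements of $K$, so this vector has a limit $v$. Thus $-g_k/\|g_k\|\to v$, and $d_k/\|d_k\|\to v$ by (16).

It follows that $(x^*-x_k)/\varrho_k\to v$ and

$$\varrho_k\gtrsim\sum_{j\ge k}\|d_j\|\gtrsim t_k^{1-p_2}.$$

On the other hand, $\|r_k\|\lesssim t_k^{1/2-\beta}$. Taking $\beta$ and $p_2$ close to $\beta_0$ gives $r_k=o(\varrho_k)$. Hence $Av=0$, and (5) holds with $s=0$. □

## 5 Examples

In all examples $z=0$ and $x^*=0$. Subscripts denote coordinates, and $x^+$ is the next iterate.

### 5.1 A singular solution

Let $f(x)=(x_1^2,x_2)$ and $\lambda=1$. Then $x_2^+=x_2/2$ and $x_1^+=x_1-2x_1^3/(1+4x_1^2)$. If $x_1\ne0$, that coordinate decays only polynomially, so $v=(\pm1,0)$ and $s=0$. Unlike in the linear case, null singular values must be allowed.

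### 5.2 Damping that vanishes too fast

Let $f(x)=(x_1+x_2^2,\ x_2+x_1^2)$ and $\lambda=\|r\|/10$, a rule of the type studied in [13]. Then $A=I$ and

$$x^+=\lambda x+(x_2^2,x_1^2)+O(\|x\|^3).$$

Let $x\ne0$ be small, with $|x_2|\le|x_1|/2$. Then $\lambda\le0.12|x_1|$, so $|x_1^+|\le0.4x_1^2$ and $|x_2^+|\ge0.9x_1^2$. By symmetry, the iterates converge while alternating between the cones $|x_2|\le|x_1|/2$ and $|x_1|\le|x_2|/2$.

Since $d=-x+O(\|x\|^2)$, the step directions have no limit, even up to sign. The range $\delta<1$ in Proposition 12 is therefore sharp.

### 5.3 A nonzero residual

Let $f(x)=(x_1,\ 2x_2,\ 1+x_1^2/3)$ and $\lambda=1/2$. Then $x_1^+=-x_1/9+O(x_1^3)$ and $x_2^+=x_2/9$. From a small starting point off the axes, the step directions accumulate on two different lines. The quotient in (5) tends to a number strictly between the squared singular values 1 and 4.

Here the residual norm times the largest absolute curvature is $2/3$. The model is thus moderately nonlinear in the sense of [14, (65)], and that condition alone does not imply (5).

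### 5.4 Oscillating iterates

Let $f(x)=(x_1,\sqrt2\,x_2)$, and start in the open positive quadrant. One step multiplies $x_2^2/x_1^3$ by $8/9$ if $\lambda=1$, and by $64/49$ if $\lambda=1/3$. A sequence taking these two values can make the iterates cross the curve $x_2^2=x_1^3$ infinitely often. So the conclusion of [9, 10] fails in the setting of Proposition 1.

## 6 Conclusions

For analytic models, runs that converge to an exact fit, and any damping sequence satisfying (4), it has been shown that

- the normalized steps converge to a right singular vector of the limiting Jacobian;
- their Rayleigh quotient converges to the corresponding squared singular value;
- that value is positive in the fast regime and zero in the slow regime.

For an injective Jacobian, the threshold for the damping exponent is 1. The exponent in (4) is not claimed to be optimal at degenerate solutions.

## A Hardy Fields

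A Hardy field is a field of germs at $+\infty$ of real functions that is closed under differentiation. Its elements are eventually monotone and of constant sign. Hence a bounded element converges and has an integrable derivative. An integrable element is $o(\varphi)$ for every positive nonintegrable $\varphi$ in the field.

**(A1)** Every Hardy field lies in a maximal one. A maximal Hardy field contains $\mathbb R$ and all real powers of $t$. It is real closed, and is closed under integration and exponentiation [18].

**(A2)** *Let $K_0$ be an elementary substructure of a maximal Hardy field, viewed as an ordered valued differential field. Consider nested balls $\mathcal B_j=\{\zeta\in K_0:\zeta-\gamma_j=O(a_j)\}$ with empty intersection. Let $Q$ be a nonzero differential polynomial in one variable over $K_0$. Then there are $c\in K_0$ and positive $m,\varphi\in K_0$, with $\varphi$ nonintegrable, such that the ball $c+O(m)$ contains some $\mathcal B_j$, $Q(c)\ne0$, and*

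$$Q(c+mY)=Q(c)\big(1+\tilde Q(Y,\partial Y,\partial^2Y,\dots)\big),\qquad\partial=\varphi^{-1}d/dt ,$$

*where all coefficients of the polynomial $\tilde Q$ tend to zero.*

This combines the following results. By the main theorem of [2], maximal Hardy fields are Liouville closed, $\omega$-free and newtonian. These first order properties pass to $K_0$. By [1, Theorem 14.0.2], $K_0$ has no proper immediate differentially algebraic asymptotic extension.

Take $\ell$ in an elementary extension, lying in all the balls. By [1, Lemma 11.4.8], the set $Z(K_0,\ell)$ of [1, section 11.4] is then empty. By the definition of that set, $Q(c+mY)$ has Newton degree zero for some ball $c+O(m)$ containing $\ell$. This is the displayed property, with $\varphi$ active and hence nonintegrable.

## B Semialgebraic Functions

Let $K$ be a maximal Hardy field. A *$K$-function* has the form $\Theta(\xi(t),\cdot)$, with $\Theta$ semialgebraic and $\xi$ a finite tuple from $K$. A *$K$-family* of sets is defined in the same way. Since $K$ is real closed, a $K$-function of $t$ alone belongs to $K$.

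We use semialgebraic choice, $C^1$ cell decomposition and uniform finiteness in families [11]. We also use the following.

**Preparation theorem** [12, Theorem 2.1]. *Let $\Theta(\xi,\sigma)$ be semialgebraic, with $\sigma\in\mathbb R$. Its domain is a finite union of semialgebraic sets, on each of which*

$$|\Theta(\xi,\sigma)|\asymp m(\xi)\,|\sigma-\sigma_0(\xi)|^\alpha,\qquad\sigma\ne\sigma_0(\xi),$$

*with $m$ and $\sigma_0$ semialgebraic and $\alpha\in\mathbb Q$.*
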